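\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathcal{M}}
\def\1{\mathbf{1}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cov}{cov}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Ass}{Assumption}

\begin{document}
\title[A dimension-free Gaussian coupling]{A dimension-free Gaussian coupling for sums of independent bounded vectors, with applications to empirical processes and non-Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a sum of $n$ independent centered random vectors of $\R^d$, each of Euclidean norm at most $b$. We construct a Gaussian vector $G$ with the covariance of $X$ such that $\E\exp(|\<\theta,X-G\>|/(Cb))\le 2$ for every unit vector $\theta$. The constant $C$ is numerical: it depends neither on $d$, nor on $n$, nor on the covariance. For unbounded summands satisfying a Bernstein-type condition, the same holds up to a factor of the order of the square root of the logarithm of the condition number of the covariance. We deduce a Bernstein-type inequality for suprema whose leading terms are exactly the Gaussian ones. We then turn to statistics. In every fixed dimension $k$ and for every law, we couple the empirical distribution process of an i.i.d.\ sample with its Gaussian limit within $(\log n)^{k+1}/\sqrt n$. In regression with homoscedastic errors satisfying Bernstein's moment condition, we show that penalties calibrated on Gaussian noise remain valid after a correction governed by the maximal leverage.
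\end{abstract}
\maketitle

\section{Introduction}
\subsection{What do we prove?}
Baraud \cite{Bar} wanted to carry the Gaussian theory of model selection over to errors that only have exponential moments. He bounded suprema of processes with Bernstein-type increments by chaining. His inequality has the Gaussian shape, but the Gaussian term is multiplied by $18$, and the penalties by $18^2$. He also reported an example of Kahn showing that conditions on increments alone do not give concentration.

Behind this work lies a simple question: how far is a sum of independent vectors from actually being Gaussian? We show that, on a suitable probability space,
\begin{equation}\label{dec}
X_1+\dots+X_n=G+e,
\end{equation}
where $G$ is Gaussian with the right covariance and where, in every direction, $e$ has exponential tails at the scale of the Euclidean bound on \emph{one} summand. Nothing is lost with the dimension or with the number of terms. Chaining is then needed only for $e$, and its constants no longer affect the Gaussian term.

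\subsection{Coupling a sum with a Gaussian vector}
Let the $X_i$ be independent, centered and bounded by $b$ in Euclidean norm. On the real line, the quantile coupling leaves an error with exponential tails of order $b$; see Rio \cite{Rio09}. Estimates of this kind underlie the theorems of Koml\'os, Major and Tusn\'ady \cite{KMT}. In $\R^d$, Zaitsev \cite{Zai} obtained exponential bounds whose constants grow polynomially with $d$.

Later work has concentrated on the quadratic transport cost. For i.i.d.\ summands, Zhai \cite{Zhai} achieved $(\E|X-G|^2)^{1/2}\le Cb\sqrt d\log n$. Eldan, Mikulincer and Zhai \cite{EMZ} replaced $\log n$ by $\sqrt{\log n}$, and Bonis \cite{Bon} removed the logarithm when the covariance is a multiple of the identity. Our theorem gives $Cb\sqrt d$ for any covariance and without identical distributions. Its main content, however, is that one coupling has an error of order $b$ in \emph{each} direction. For example, it gives $Cb\log(2d)$ in the supremum norm, which no bound on the Euclidean cost can provide.

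The statement resembles Banaszczyk's theorem \cite{Ban} in the form given in \cite{DGLN}: vectors of norm at most $1$ can be given dependent random signs so that their sum is subgaussian with a numerical constant. There one is free to choose the law of the signs, whereas here both marginals are prescribed.

Another line of research compares only the maxima of the coordinates of $X$ and $G$, in expectation \cite{Sha} or in distribution. For the latter, rates close to $n^{-1/2}$ have recently been obtained for general covariances \cite{CCKK,LM}. These results use conditions on coordinates rather than on the Euclidean norm, and they do not couple the vectors. We shall see that a bound on the coordinates cannot give a coupling like ours.

Several of our tools are borrowed. The coupling comes from reversing a Gaussian smoothing in time, as in F\"ollmer \cite{Fol} and \cite{EMZ}. Stein kernels were related to transport by Ledoux, Nourdin and Peccati \cite{LNP}, and exchangeable pairs were combined with smoothing in \cite{Bon}. We also use Barker's acceptance rule \cite{Bark} and the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. The new ingredients are a Stein kernel with bounded weights and a smoothing that grows like the \emph{cube root} of the covariance. For this smoothing, the fluctuations of the kernel admit a bound that is free of $d$ and $n$.

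\subsection{From the coupling to empirical processes and regression}
The uniform empirical process on $[0,1]^k$ can be approximated by a Brownian bridge within $\log n/\sqrt n$ when $k=1$ \cite{KMT}, and within $(\log n)^2/\sqrt n$ when $k=2$ \cite{Tus}. For $k\ge3$, the bounds known to us miss $n^{-1/2}$ by a power of $n$. Those of Massart \cite{Mas} and Rio \cite{Rio94} are of order $n^{-1/(2k)}$ up to logarithms; see also \cite{Rio96}. We obtain $(\log n)^{k+1}/\sqrt n$ for every $k$ and every law. For the uniform law and $k\le2$, the classical results remain better by one logarithm.

In regression, we apply \eqref{dec} to the projection of the noise onto the span of the models. The scale of $e$ is then proportional to the quantity $\Lambda_2$ of \cite{Bar}, the square root of the maximal leverage. When it is small enough, we recover the constants of the Gaussian penalties of Birg\'e and Massart \cite{BM}.

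\subsection{Plan and notation}
Section \ref{s2} contains the coupling for bounded summands and a discussion of its optimality. The statistical applications are in Section \ref{s3}, the extension to unbounded summands is in Section \ref{s4}, and the proofs are in Section \ref{s5}.

We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the supremum norm, and $|x|_M^2=\<x,Mx\>$ for a nonnegative matrix $M$. The order on symmetric matrices is $\preceq$. For a random variable or vector $W$, $\|W\|_p=(\E|W|^p)^{1/p}$. The orthogonal projector onto $S$ is $\Pi_S$. The letter $C$ denotes numerical constants that may change from line to line. Couplings are constructed on an enlargement of the probability space.

\section{A Gaussian coupling that does not depend on the dimension}\label{s2}
Throughout, $X_1,\dots,X_n$ are independent centered square-integrable random vectors of $\R^d$, $X=\sum_iX_i$, and $\Sigma$ is the covariance of $X$. It may be singular.

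\begin{thm}\label{main}
Assume that $|X_i|\le b$ almost surely for all $i$, where $b>0$. There exists $G\sim\mathcal N(0,\Sigma)$ such that
\begin{equation}\label{psi}
\E\exp\left(\frac{|\<\theta,X-G\>|}{Cb}\right)\le2\qquad\text{for all }\theta\in\R^d\text{ with }|\theta|\le1 .
\end{equation}
\end{thm}

In particular $\cov(X-G)\preceq Cb^2I$, $\E|X-G|^2\le Cb^2d$ and $\E|X-G|_\infty\le Cb\log(2d)$.

\subsection{Connections with deviation inequalities for suprema}
Let $T$ be a countable bounded subset of $\R^d$ containing $0$. Set
\[
Z=\sup_{t\in T}\<t,X\>,\quad Z_G=\sup_{t\in T}\<t,G\>,\quad v=\sup_{t\in T}|t|_\Sigma,\quad \varrho=\sup_{t\in T}|t|.
\]
Let $\gamma_1(T)=\inf\sup_{t\in T}\sum_{j\ge0}2^j\,{\rm dist}(t,T_j)$ be Talagrand's functional for the Euclidean distance. The infimum is over subsets $T_j$ of $T$ with one point for $j=0$ and at most $2^{2^j}$ points for $j\ge1$.

\begin{cor}\label{sup}
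In the setting of Theorem \ref{main}, for every such $T$ and all $x\ge0$,
\begin{equation}\label{sup1}
\P\Big[\sup_{t\in T}|\<t,X-G\>|>Cb\big(\gamma_1(T)+\varrho x\big)\Big]\le e^{-x}
\end{equation}
and
\begin{equation}\label{sup2}
\P\Big[|Z-\E Z_G|>\sqrt{2v^2x}+Cb\big(\gamma_1(T)+\varrho x\big)\Big]\le3e^{-x}.
\end{equation}
\end{cor}

If $T$ lies in a subspace of dimension $D$, then $\gamma_1(T)\le C\varrho D$. The last term in \eqref{sup2} is then at most $Cb\varrho(D+x)$, which has the form of the linear term in Theorem 2 of \cite{Bar}. The remaining terms are exactly those of Gaussian concentration.

\subsection{What cannot be improved}
Inequality \eqref{psi} amounts to $\|\<\theta,X-G\>\|_p\le Cbp$ for all $p\ge2$. This order is optimal, already for $d=1$. Indeed, if $X$ is a sum of $p$ independent signs, then $|X|\le p$, while $\P(G>2p)\ge e^{-Cp}$. Hence $\|X-G\|_p\ge p/C$ for every coupling.

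The Euclidean normalization is also the right one. For an $N\times n$ matrix $A$ with columns $A_i$, define the factorization norm
\[
\Gamma(A)=\inf\Big\{\max_j|u_j|\,\max_i|x_i|\ :\ A_{ji}=\<u_j,x_i\>\text{ for all }i,j\Big\},
\]
where the $u_j$ and $x_i$ belong to an arbitrary Euclidean space. Let
\[
\mathcal E(A)=\max_{J\subset\{1,\dots,n\}}\ \inf\ \E\Big|\sum_{i\in J}(\varepsilon_i-g_i)A_i\Big|_\infty,
\]
where the infimum is over all couplings of a vector $\varepsilon$ of independent symmetric signs with a standard Gaussian vector $g$.

\begin{prop}\label{fact}
For every $N\times n$ matrix $A$,
\[
\frac{\Gamma(A)}{C\log(2N)}\le\mathcal E(A)\le C\,\Gamma(A)\log(2N).
\]
Moreover, if $N=n$, every coupling satisfies $\E|A(\varepsilon-g)|_\infty\ge|\det A|^{1/n}/8$.
\end{prop}

Thus, if the approximation is required for every subset of the signs, Theorem \ref{main} gives the best rate up to logarithms for every finite family of linear forms. For a Hadamard matrix, the summands $\varepsilon_iA_i$ have coordinates bounded by $1$, and yet every coupling has an expected error of at least $\sqrt n/8$ in the supremum norm.

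\section{Applications to empirical processes and to model selection}\label{s3}
\subsection{The multivariate empirical distribution function}
Let $U_1,\dots,U_n$, $n\ge2$, be i.i.d.\ in $\R^k$ with an arbitrary distribution function $F$. Let $F_n$ be their empirical distribution function.

\begin{thm}\label{edf}
There exists a centered Gaussian process $B$ on $\R^k$ with covariance $F(s\wedge t)-F(s)F(t)$ such that, for all $x\ge0$,
\[
\P\left[\sup_{t\in\R^k}\big|\sqrt n\,(F_n(t)-F(t))-B(t)\big|>C_k\frac{(\log n)^k(\log n+x)}{\sqrt n}\right]\le e^{-x},
\]
where $C_k$ depends only on $k$.
\end{thm}

\subsection{Selecting among linear models}
We observe $Y=f+\xi$ in $\R^n$. The $\xi_i$ are independent and centered, and for known $\sigma,c>0$ they satisfy
\begin{equation}\label{mom}
\E\xi_i^2=\sigma^2,\qquad \E|\xi_i|^k\le\frac{k!}2\sigma^2c^{k-2}\quad(k\ge3).
\end{equation}
Let $\{S_m,\ m\in\M\}$ be a finite collection of linear subspaces of dimensions $D_m$, with weights $\Delta_m$ such that $\sum_me^{-\Delta_m}\le1$. Writing $e_1,\dots,e_n$ for the canonical basis, put
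\[
S=\sum_{m\in\M}S_m,\qquad\Lambda=\max_i|\Pi_Se_i|,\qquad\hat f_m=\Pi_{S_m}Y.
\]
We call a family of nonnegative numbers $(q_m)$ a \emph{Gaussian calibration} if, for a standard Gaussian vector $g$,
\[
\E\max_{m'\in\M}\big(|\Pi_{S_m+S_{m'}}g|-q_{m'}\big)\le q_m\qquad\text{for all }m\in\M .
\]
By Gaussian concentration and a union bound, one may always take
\begin{equation}\label{qm}
q_m=\sqrt{D_m}+\sqrt{2\Delta_m}+1.
\end{equation}
Smaller choices can exist when the models overlap strongly.

\begin{thm}\label{sel}
There is a numerical constant $C_0$ with the following property. Assume \eqref{mom}, let $(q_m)$ be a Gaussian calibration, and suppose that for some $K>1$,
\[
\pen(m)\ge K\big[\sigma q_m+C_0c\Lambda(D_m+\Delta_m)\big]^2\qquad\text{for all }m\in\M.
\]
Then any minimizer $\hat m$ of $|Y-\hat f_m|^2+\pen(m)$ satisfies
\[
\E|f-\hat f_{\hat m}|^2\le C(K)\Big[\min_{m\in\M}\big(\E|f-\hat f_m|^2+\pen(m)\big)+\sigma^2+c^2\Lambda^2\Big].
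\]
\end{thm}

With \eqref{qm}, the relative size of the correction is at most $C_0(c/\sigma)\Lambda\sqrt{D_m+\Delta_m}$. Consider the selection of a subset of the first $2\overline D+1\le n$ discrete trigonometric vectors, with $\Delta_m\le C\overline D$. Here $\Lambda^2=(2\overline D+1)/n$. For fixed $c/\sigma$, the correction is therefore negligible as soon as $\overline D=o(\sqrt n)$, which covers the range $\overline D=O(\sqrt n/\log n)$ of \cite{Bar}. The leading term $18^2\sigma^2(D_m+\Delta_m)$ of that paper is replaced by $\sigma^2q_m^2$. On the other hand, when $\Lambda^2(D_m+\Delta_m)$ is large, the penalty of \cite{Bar} can be the smaller one.

\section{Towards unbounded summands}\label{s4}
Theorem \ref{sel} rests on an extension of Theorem \ref{main} under the following condition.

\begin{Ass}\label{ass}
There exists $b>0$ such that, for all $i$ and all $\theta\in\R^d$,
\[
\E\big[\<\theta,X_i\>^2\exp(|X_i|/b)\big]\le e\,\E\<\theta,X_i\>^2 .
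\]
\end{Ass}

It holds when $|X_i|\le b$. It also holds for $X_i=\xi_ix_i$, with deterministic vectors $x_i$ and $b=4c\max_i|x_i|$, when the $\xi_i$ satisfy \eqref{mom}. Indeed, expanding the exponential gives $\E[\xi_i^2e^{|\xi_i|/(4c)}]\le(4/3)^3\sigma^2\le e\sigma^2$.

\begin{thm}\label{gen}
Let $\lambda_+$ and $\lambda_-$ be the largest and smallest nonzero eigenvalues of $\Sigma\neq0$. Under Assumption \ref{ass}, the conclusions of Theorem \ref{main} and Corollary \ref{sup} hold with $b$ replaced by $b\sqrt L$, where
\[
L=1+\log\frac{\lambda_++b^2}{\lambda_-+b^2}.
\]
\end{thm}

In particular, nothing is lost when $\Sigma$ is a multiple of an orthogonal projector, as it is for $X=\Pi_S\xi$. We do not know whether $L$ can be removed for all unbounded summands satisfying Assumption \ref{ass}.

\section{Proofs}\label{s5}
We use three standard facts, in which $p\ge2$.

(F1) If $\zeta_i$ are independent vectors of a Euclidean space with $\sum_i\E|\zeta_i|^k\le k!\,v^2a^{k-2}$ for all $k\ge2$, then $\|\sum_i(\zeta_i-\E\zeta_i)\|_p\le C(v\sqrt p+ap)$. This is Bernstein's inequality in Hilbert space \cite{Pin}.

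(F2) If $g$ is a standard Gaussian vector and $\phi$ is a real Lipschitz function, then $\|\phi(g)-\E\phi(g)\|_p\le C\sqrt p\,\|\nabla\phi(g)\|_p$; see \cite{Pis}. If $N,N'$ are independent with law $\mathcal N(0,M)$ and $\phi,\psi$ have bounded continuous gradients, then
\begin{equation}\label{covid}
\cov(\phi(N),\psi(N))=\int_0^1\E\big\<\nabla\phi(tN+\sqrt{1-t^2}N'),M\nabla\psi(N)\big\>\,dt.
\end{equation}

(F3) A continuous local martingale $M$ starting from $0$ satisfies $\|M_t\|_p\le C\sqrt p\,\|\<M\>_t\|_{p/2}^{1/2}$; see \cite{CK}.

\subsection{The smoothing}
Until the end of Subsection \ref{pf} we work under Assumption \ref{ass}, with $b=1$ by scaling. We restrict to the range of $\Sigma$ and use an orthonormal basis in which $\Sigma_0:=\Sigma+16I$ is diagonal, with entries $\lambda_1,\dots,\lambda_d$. For $r\ge0$ put
\[
H_r=r^{2/3}(rI+\Sigma_0)^{1/3},\qquad\Sigma_r=\Sigma_0+H_r .
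\]
A dot denotes differentiation in $r$. The diagonal entries $h_j(r)$ of $H_r$ satisfy
\begin{equation}\label{h}
h_j\ge r,\qquad\tfrac23h_j\le r\dot h_j\le h_j,\qquad h_j^3=r^2(r+\lambda_j).
\end{equation}
In particular $|\eta|\le r^{-1/2}|\eta|_{\Sigma_r}$ for all $\eta$.

Let $(X_i')$ be an independent copy of $(X_i)$ and set $\delta_i=X_i'-X_i$. Let $(N_r)_{r\ge0}$ be a continuous centered Gaussian process with independent increments and $\cov(N_r)=16I+H_r$, independent of all these variables. The vector
\[
Y_r=X+N_r
\]
has covariance $\Sigma_r$ and a smooth positive density $\rho_r$. We write $s_r=\nabla\log\rho_r$.

Summing Assumption \ref{ass} over a basis and using Chebyshev's association inequality gives $\E e^{|X_i|}\le e$. Consequently
\begin{equation}\label{del}
\sum_i\E\big[\<\eta,\delta_i\>^2e^{|\delta_i|}\big]\le4e^2|\eta|_\Sigma^2\qquad\text{for all }\eta\in\R^d.
\end{equation}
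The next lemma explains the exponent $1/3$ in $H_r$.

\begin{lem}\label{int}
For $m\in\{3,6\}$, $r>0$ and $a\in\R^d$,
\[
\sum_i\E\big|\<H_r^{-3/m}a,\delta_i\>\big|^m\le Cr^{-2}|a|^m .
\]
\end{lem}

\begin{proof}
Let $\mu(dx)=|x|^m\sum_i\P(\delta_i\in dx)$. For $0\le{\rm Re}\,z\le1$ and $a\in\mathbb C^d$, define
\[
T_za(x)=\sum_j(r+\lambda_j)^{-z/2}a_jx_j/|x|.
\]
If ${\rm Re}\,z=0$, then $|T_za|\le|a|$. If ${\rm Re}\,z=1$, inequality \eqref{del}, applied to real and imaginary parts, gives $\|T_za\|_{L^2(\mu)}\le C|a|$. Stein's interpolation theorem \cite{Ste} yields $\|T_{2/m}a\|_{L^m(\mu)}\le C|a|$. This is the claim, because $H_r^{-3/m}=r^{-2/m}(rI+\Sigma_0)^{-1/m}$.
\end{proof}

\subsection{A Stein identity for the smoothed sum}
\begin{prop}\label{stein}
Fix $r>0$ and $p\ge2$, and set
\[
R=\sqrt{16+r/p},\qquad\tilde\delta_i=\delta_i\1\{|\delta_i|\le R\},\qquad\tilde\Sigma=\frac12\sum_i\E\,\tilde\delta_i\tilde\delta_i^{\top}.
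\]
There is a bounded random matrix $A$, which is a function of $(\delta_i)_i$ and $N_r$, such that for all $\eta\in\R^d$ and all compactly supported $C^1$ functions $\phi$,
\begin{equation}\label{st1}
-\sum_i\E\big[\<\eta,\tilde\delta_i\>\phi(Y_r)\big]=\E\big\<(\tilde\Sigma+A)\eta,\nabla\phi(Y_r)\big\>
\end{equation}
and
\begin{equation}\label{st2}
\big\|H_r^{-1/2}A\eta\big\|_p\le C\Big(\sqrt{\frac pr}+\frac pr\Big)|\eta|_{\Sigma_r}.
\end{equation}
\end{prop}

\begin{proof}
Write $N=N_r$, $H=H_r$ and $Q=(16I+H)^{-1}$. For $x\in\R^d$ let $q(x)=|x|_Q^2$ and $u(x)=\<x,QN\>$, so that $u(x)\sim\mathcal N(0,q(x))$. Since $R^2\le16+r$, we have $q(\tilde\delta_i)\le1$.

\emph{Step 1: the weights.} Let $\zeta$ be a standard normal variable and $\ell(u)=e^u/(1+e^u)$. For $0\le q\le1$, define
\[
k_q(u)=\frac{\ell(u-q/2)}{\E\,\ell(\sqrt q\zeta-q/2)},\qquad
\omega_q(u)=\int_0^1\E\,k_q'\big(tu+\sqrt{(1-t^2)q}\,\zeta\big)\,dt .
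\]
The denominator is at least $\ell(-1/2)/2$. Hence $\omega_q$, $\omega_q'$ and $\omega_q''$ are bounded by a numerical constant.

For $q>0$, the product of $k_q$ and the density of $\mathcal N(0,q)$ is a probability density that is symmetric about $q/2$. Therefore
\begin{equation}\label{half}
\E\,\omega_q(\sqrt q\zeta)=\E\,k_q'(\sqrt q\zeta)=q^{-1}\E\big[\sqrt q\zeta\,k_q(\sqrt q\zeta)\big]=\tfrac12 .
\end{equation}
Also $\omega_0(0)=1/2$. Put $k_i=k_{q(\tilde\delta_i)}(u(\tilde\delta_i))$, $\omega_i=\omega_{q(\tilde\delta_i)}(u(\tilde\delta_i))$ and
\[
A=\sum_i\omega_i\tilde\delta_i\tilde\delta_i^\top-\tilde\Sigma .
\]

\emph{Step 2: the identity.} Let $\varphi$ be the density of $N$. The involution
\[
(X_i,X_i',N)\mapsto(X_i',X_i,N-\delta_i)
\]
preserves the product of the law of $(X_i,X_i')$ and Lebesgue measure. It leaves $Y_r$ unchanged and changes the sign of $\delta_i$. It also preserves
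\[
\varphi(N)\,\ell\big(u(\delta_i)-q(\delta_i)/2\big)=\frac{\varphi(N)\varphi(N-\delta_i)}{\varphi(N)+\varphi(N-\delta_i)}.
\]
It follows that $\E[\<\eta,\tilde\delta_i\>k_i\phi(Y_r)]=0$. Conditionally on all the $X_j$ and $X_j'$, the variable $k_i$ has mean $1$. Thus \eqref{covid} gives
\[
-\E\big[\<\eta,\tilde\delta_i\>\phi(Y_r)\big]=\E\big[\<\eta,\tilde\delta_i\>(k_i-1)\phi(Y_r)\big]
=\E\big[\<\eta,\tilde\delta_i\>\,\omega_i\,\<\tilde\delta_i,\nabla\phi(Y_r)\>\big].
\]
Summing over $i$ proves \eqref{st1}.

\emph{Step 3: fluctuations given $N$.} Conditionally on $N$, the vectors $\zeta_i=\omega_i\<\eta,\tilde\delta_i\>H^{-1/2}\tilde\delta_i$ are independent. They satisfy $|\zeta_i|\le Cr^{-1/2}|\<\eta,\tilde\delta_i\>|\,|\delta_i|$. Since $|\<\eta,\tilde\delta_i\>|\le R|\eta|$ and $|\delta_i|^k\le k!\,e^{|\delta_i|}$, inequality \eqref{del} gives
\[
\sum_i\E\big[|\zeta_i|^k\,\big|\,N\big]\le k!\,(Cr^{-1/2})^k(R|\eta|)^{k-2}|\eta|_\Sigma^2 .
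\]
We apply (F1), together with $R\le4+\sqrt{r/p}$ and $|\eta|\le r^{-1/2}|\eta|_{\Sigma_r}$. This bounds the $L^p$ norm of $H^{-1/2}(A-\E[A|N])\eta$ by the right-hand side of \eqref{st2}.

\emph{Step 4: the conditional mean.} Let $\nu=\sum_i\P(\tilde\delta_i\in\cdot)$. This measure is finite, symmetric and compactly supported. Let
\[
\psi_x(u)=\tfrac12\big(\omega_{q(x)}(u)+\omega_{q(x)}(-u)-1\big).
\]
Write $QN=Q^{1/2}g$ with $g$ standard Gaussian. By the symmetry of $\nu$, we have $H^{-1/2}\E[A|N]\eta=\Phi(g)$, where
\[
\Phi(g)=\int\<\eta,x\>\,\psi_x\big(\<Q^{1/2}x,g\>\big)\,H^{-1/2}x\ \nu(dx).
\]
By \eqref{half}, $\E\Phi(g)=0$. Since $Q\preceq H^{-1}$ and both matrices are diagonal, Lemma \ref{int} remains true with $Q$ in place of $H^{-1}$.

The function $\psi_x'$ is odd, so $\psi_x'(u(x))$ is centered. By \eqref{covid},
\[
\big|\E\big[\psi_x'(u(x))\psi_y'(u(y))\big]\big|\le C|\<x,Qy\>|.
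\]
Hence the Hilbert--Schmidt norm of the derivative of $\Phi$ satisfies
\begin{align*}
\E|\Phi'(g)|_{\rm HS}^2
&\le C\iint|\<\eta,x\>\<\eta,y\>|\,|\<x,H^{-1}y\>|\,\<x,Qy\>^2\,\nu(dy)\nu(dx)\\
&\le C\int\<\eta,x\>^2\int|\<H^{-1}x,y\>|\,\<Qx,y\>^2\,\nu(dy)\,\nu(dx)\\
&\le Cr^{-2}\int\<\eta,x\>^2|x|^3\,\nu(dx)\le Cr^{-2}|\eta|_\Sigma^2 .
\end{align*}
The second line uses the symmetry in $x$ and $y$. The third uses H\"older's inequality, Lemma \ref{int} with $m=3$, and \eqref{del}.

Next, let $a_1,a_2,a_3$ be unit vectors. H\"older's inequality with exponents $2,6,6,6$ and Lemma \ref{int} with $m=6$ give, at every point,
\begin{align*}
|\<a_1,\Phi''[a_2,a_3]\>|
&\le C\int\big|\<\eta,x\>\<H^{-1/2}a_1,x\>\<Q^{1/2}a_2,x\>\<Q^{1/2}a_3,x\>\big|\,\nu(dx)\\
&\le Cr^{-1}|\eta|_\Sigma .
\end{align*}
So the operator norm $|\Phi'(g)|_{\rm op}$ is a Lipschitz function of $g$, and both its mean and its Lipschitz constant are at most $Cr^{-1}|\eta|_\Sigma$. By (F2), its $L^p$ norm is at most $C\sqrt p\,r^{-1}|\eta|_\Sigma$.

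Finally, (F2) with $p=2$, applied to each coordinate, gives $\E|\Phi(g)|\le Cr^{-1}|\eta|_\Sigma$. The gradient of $|\Phi|$ has norm at most $|\Phi'|_{\rm op}$. A last application of (F2) yields $\|\Phi(g)\|_p\le Cp\,r^{-1}|\eta|_\Sigma$, which completes the proof of \eqref{st2}.
\end{proof}

\subsection{Construction of the coupling}
Since $s_r(Y_r)=-\E[(16I+H_r)^{-1}N_r\,|\,Y_r]$ is bounded in $L^2$, we may define
\[
\bar N_r=N_r-N_0+\int_0^r\dot H_t\,s_t(Y_t)\,dt .
\]
Let $\mathcal G_r=\sigma(Y_{r'},\,r'\ge r)$. For $t\le r$, integration by parts and the independence of the increments give
\[
\E[N_r-N_t\,|\,\mathcal G_r]=-(H_r-H_t)s_r(Y_r),\qquad\E[s_t(Y_t)\,|\,\mathcal G_r]=s_r(Y_r).
\]
Hence $\bar N_r-\bar N_t$, which is $\mathcal G_t$-measurable, has conditional mean zero given $\mathcal G_r$. For each $\tau$, the process $t\mapsto\bar N_\tau-\bar N_{\tau-t}$ is therefore a continuous martingale for the filtration $(\mathcal G_{\tau-t})$, with deterministic bracket $H_\tau-H_{\tau-t}$. By L\'evy's theorem, $\bar N$ has the same law as $N-N_0$. We set
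\[
G_0=-\int_0^\infty\Sigma_0\Sigma_r^{-1}\,d\bar N_r,\qquad G=\Sigma^{1/2}\Sigma_0^{-1/2}G_0 .
\]
The vector $G_0$ is centered Gaussian with covariance $\int_0^\infty\Sigma_0^2\Sigma_r^{-2}\dot H_r\,dr=\Sigma_0$. Thus $G\sim\mathcal N(0,\Sigma)$. Moreover $G_0-G$ is Gaussian with covariance $(\Sigma_0^{1/2}-\Sigma^{1/2})^2\preceq16I$, and $Y_0-X\sim\mathcal N(0,16I)$. It remains to bound $Y_0-G_0$.

\subsection{Proof of Theorems \ref{main} and \ref{gen}}\label{pf}
Fix $p\ge2$ and a unit vector $\theta$. The coupling above depends on neither. It suffices to show that $\|\<\theta,Y_0-G_0\>\|_p$ is at most $Cp$ in the bounded case and at most $Cp\sqrt L$ in general. The exponential bounds then follow by summing the series.

\emph{Step 1: small times.} The vector $\Sigma_0\Sigma_r^{-1}Y_r$ equals $Y_0$ at $r=0$ and tends to $0$ in $L^2$ as $r\to\infty$. It satisfies
\[
d\big(\Sigma_0\Sigma_r^{-1}Y_r\big)=\Sigma_0\Sigma_r^{-1}\Big[d\bar N_r-\dot H_r\big(s_r(Y_r)+\Sigma_r^{-1}Y_r\big)dr\Big].
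\]
Define $t_j>0$ by $h_j(t_j)=p$, and integrate the $j$-th coordinate from $t_j$ to infinity. With superscripts denoting coordinates, we obtain
\begin{multline}\label{split}
\<\theta,Y_0-G_0\>=\sum_j\frac{p\,\theta_j}{\lambda_j+p}Y_0^j-\sum_j\frac{\lambda_j\theta_j}{\lambda_j+p}\big(N_{t_j}^j-N_0^j\big)\\
+\sum_j\int_0^{t_j}\frac{\lambda_j\theta_j}{\lambda_j+h_j(r)}\,d\bar N_r^j+\lim_{\tau\to\infty}J_\tau .
\end{multline}
The limit is in $L^2$, and
\[
J_\tau=\int_0^\tau\big\<\eta_r,\ \Sigma_rs_r(Y_r)+Y_r\big\>\,dr,\qquad
\eta_r^j=\frac{\lambda_j\dot h_j(r)}{(\lambda_j+h_j(r))^2}\,\theta_j\1\{r\ge t_j\}.
\]
The first sum in \eqref{split} is $\<a,Y_0\>$ with $|a|\le1$ and $|a|_{\Sigma_0}^2\le p$. By (F1), its $L^p$ norm is at most $Cp$. The next two sums are centered Gaussian variables of variance at most $p$, so the same bound holds for them. By Fatou's lemma, we only need to bound $\|J_\tau\|_p$ uniformly in $\tau$.

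Write $|\eta_r|_{\Sigma_r}^2=\sum_j\theta_j^2w_j(r)$, with $w_j=\lambda_j^2\dot h_j^2(\lambda_j+h_j)^{-3}\1\{h_j\ge p\}$. By \eqref{h},
\[
w_j\le\lambda_j^2r^{-2/3}(\lambda_j+r)^{-7/3}
\qquad\text{and}\qquad
w_j\le\frac{r\dot h_j}{h_j^2}\1\{h_j\ge p\}.
\]
Consequently
\begin{equation}\label{eta}
\int_0^\infty|\eta_r|_{\Sigma_r}^2\,dr\le\frac94,\qquad
\int_0^\infty|\eta_r|_{\Sigma_r}^2\,\frac{dr}r\le\frac1p,\qquad
|\eta_r|_{\Sigma_r}^2\le\frac1p .
\end{equation}

\emph{Step 2: the integrand as a divergence.} For $r\in[2^k,2^{k+1})$, $k\in\mathbb Z$, let $R,\tilde\delta_i,\tilde\Sigma,A$ be given by Proposition \ref{stein} at the earlier time $r'=2^{k-1}$. Put
\[
\tilde\Sigma_r=\tilde\Sigma+16I+H_r,\qquad\tilde\eta_r=\tilde\Sigma_r^{-1}\Sigma_r\eta_r,\qquad\tilde Y_r=N_r-\sum_i\tilde\delta_i .
\]
By \eqref{del}, $0\preceq\Sigma_r-\tilde\Sigma_r\preceq2e^{2-R}\Sigma_r$. Since $R\ge4$, we have $2e^{2-R}\le1/2$, and therefore
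\begin{equation}\label{tilde}
|\tilde\eta_r|_{\Sigma_r}\le2|\eta_r|_{\Sigma_r},\qquad|\tilde\eta_r-\eta_r|_{\Sigma_r}\le Ce^{-R}|\eta_r|_{\Sigma_r}.
\end{equation}
Apply \eqref{st1} at time $r'$, conditionally on the independent increment $N_r-N_{r'}$, and add the Gaussian integration by parts formula for $N_r$. This gives
\[
\E\big[\<\tilde\eta_r,\tilde Y_r\>\phi(Y_r)\big]=\E\big\<\Sigma_r\eta_r+A\tilde\eta_r,\nabla\phi(Y_r)\big\>.
\]
We also have $\E[s_r(Y_r)\phi(Y_r)]=-\E\nabla\phi(Y_r)$ and $\E[N_r-\sum_i\delta_i\,|\,Y_r]=Y_r$. Define
\[
V_r(y)=\E[A\tilde\eta_r\,|\,Y_r=y],\qquad
E_r=\<\eta_r-\tilde\eta_r,\tilde Y_r\>-\sum_i\<\eta_r,\delta_i-\tilde\delta_i\>.
\]
The product $\rho_rV_r$ is the convolution of a finite vector measure with the density of $N_r-N_{r'}$. Since $r\ge2r'$, the map $(r,y)\mapsto V_r(y)$ is smooth, apart from jumps at the times $2^k$ and $t_j$. It vanishes for $r<\min_jt_j$. Combining the three identities above, and using that $\phi$ is arbitrary, we get
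\begin{equation}\label{div}
\big\<\eta_r,\Sigma_rs_r(Y_r)+Y_r\big\>=-\big(\dv V_r+\<V_r,s_r\>\big)(Y_r)+\E[E_r\,|\,Y_r].
\end{equation}

\emph{Step 3: forward and backward martingales.} Let
\[
M^+=\int_0^\tau\big\<\dot H_r^{-1}V_r(Y_r),dN_r\big\>,\qquad
M^-=\int_0^\tau\big\<\dot H_r^{-1}V_r(Y_r),d\bar N_r\big\>.
\]
The first is an It\^o integral. The second is an It\^o integral in reversed time, that is, a limit of Riemann sums evaluated at right endpoints.

Passing from left to right endpoints adds the covariation of the integrand with $N$, which is $\int_0^\tau\dv V_r(Y_r)\,dr$. Passing from $N$ to $\bar N$ adds $\int_0^\tau\<V_r,s_r\>(Y_r)\,dr$. Hence \eqref{div} gives
\begin{equation}\label{LZ}
J_\tau=M^+-M^-+\int_0^\tau\E[E_r\,|\,Y_r]\,dr .
\end{equation}
Both stochastic integrals have total bracket $\mathcal Q=\int_0^\tau|\dot H_r^{-1/2}V_r(Y_r)|^2dr$. Now $\dot H_r^{-1}\preceq\frac32rH_{r'}^{-1}$, $\Sigma_{r'}\preceq\Sigma_r$ and $r'\ge r/4$. The inequalities of Minkowski and Jensen, followed by \eqref{st2}, \eqref{tilde} and \eqref{eta}, yield
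\[
\|\mathcal Q\|_{p/2}\le C\int_0^\infty r\Big(\frac pr+\frac{p^2}{r^2}\Big)|\eta_r|_{\Sigma_r}^2\,dr\le Cp .
\]
By (F3), $\|M^\pm\|_p\le Cp$.

If $|X_i|\le1$ for all $i$, then $|\delta_i|\le2\le R$. Nothing is truncated, so $\tilde\Sigma=\Sigma$ and $E_r=0$. This proves Theorem \ref{main}.

\emph{Step 4: the large summands.} In general, \eqref{del} gives, for $k\ge2$,
\[
\sum_i\E|\<\eta_r,\delta_i-\tilde\delta_i\>|^k\le Ck!\,(2|\eta_r|)^{k-2}e^{-R/2}|\eta_r|_\Sigma^2 .
\]
Moreover, (F1) gives $\|\<a,\tilde Y_r\>\|_p\le C(\sqrt p+p/\sqrt r)|a|_{\Sigma_r}$ for all $a$. Using (F1) again, together with \eqref{tilde} and the last bound in \eqref{eta}, we obtain
\[
\|E_r\|_p\le C\Big(1+\sqrt{\frac pr}\Big)e^{-R/4}+Cp\,|\eta_r|.
\]
Since $R\ge\frac12\sqrt{r/p}$, the integral of the first term over $r>0$ is at most $Cp$.

For the second term, \eqref{h} gives
\[
r|\eta_r^j|\le|\theta_j|\min\big\{(r/\lambda_j)^{2/3},\ \lambda_j/r\big\}.
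\]
Thus $\int_0^\infty r|\eta_r|^2dr\le C$, and the integral of $|\eta_r|$ outside the interval $[\min_j\lambda_j,\max_j\lambda_j]$ is at most $C$. On this interval, the Cauchy--Schwarz inequality bounds it by $C[\log(\max_j\lambda_j/\min_j\lambda_j)]^{1/2}\le C\sqrt L$. Hence \eqref{LZ} gives $\|J_\tau\|_p\le Cp\sqrt L$. This proves Theorem \ref{gen}, since the proof of Corollary \ref{sup} below uses only \eqref{psi}.\qed

\subsection{Proof of Corollary \ref{sup}}
By \eqref{psi}, the process $W_t=\<t,X-G\>$ satisfies $\P(|W_t-W_s|>Cb|t-s|x)\le2e^{-x}$. For such a process, generic chaining \cite[Theorem 3.2]{Dir} gives
\[
\sup_{t\in T}|W_t-W_0|\le Cb\big(\gamma_1(T)+x\,{\rm diam}\,T\big)
\]
with probability at least $1-e^{-x}$, for all $x\ge1$. Since ${\rm diam}\,T\le2\min\{\varrho,\gamma_1(T)\}$, this proves \eqref{sup1} for all $x\ge0$. Inequality \eqref{sup2} follows from \eqref{sup1} and the Gaussian bound $\P(|Z_G-\E Z_G|>\sqrt{2v^2x})\le2e^{-x}$.\qed

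\subsection{Proof of Proposition \ref{fact}}
Given a factorization of $A$ and a set $J$, apply Theorem \ref{main} to the vectors $\varepsilon_ix_i$, $i\in J$. Drawing $g$ from its conditional law, we may write $G=\sum_{i\in J}g_ix_i$. The upper bound follows from \eqref{psi} and a union bound over the $N$ vectors $u_j$.

For the lower bounds, let $A'$ be an invertible $k\times k$ submatrix of $A$, and restrict $\varepsilon$ and $g$ to its columns. The vector $A'\varepsilon$ takes $2^k$ values, and the density of $A'g$ is at most $(2\pi)^{-k/2}/|\det A'|$. For any coupling and $a=|\det A'|^{1/k}/4$,
\[
\P\big(|A'(\varepsilon-g)|_\infty\le a\big)\le\frac{2^k(2a)^k}{(2\pi)^{k/2}|\det A'|}\le\frac12 .
\]
Hence $\E|A'(\varepsilon-g)|_\infty\ge|\det A'|^{1/k}/8$. We conclude with the theorem of Matou\v sek, Nikolov and Talwar \cite{MNT} that $\Gamma(A)\le C\log(2N)\max|\det A'|^{1/k}$, where the maximum is over all $k$ and all $k\times k$ submatrices.\qed

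\subsection{Proof of Theorem \ref{edf}}
The $U_i$ are coordinatewise quantile transforms of i.i.d.\ vectors with uniform marginals. It therefore suffices to treat a law on $(0,1]^k$ with uniform marginals.

Choose $m$ with $n\le2^m<2n$. For $u\in(0,1]^k$, let $\chi(u)$ be the vector of the indicators at $u$ of all products of $k$ dyadic intervals, open on the left and of lengths at least $2^{-m}$. Then $|\chi(u)|^2=(m+1)^k$.

If $t$ belongs to the grid of mesh $2^{-m}$, the box $(0,t]$ is a disjoint union of at most $m^k$ such products. Thus $\1\{u\le t\}=\<\theta_t,\chi(u)\>$ with $|\theta_t|^2\le m^k$. This is the usual factorization of boxes in discrepancy theory; see \cite{MNT}.

Apply Theorem \ref{main} to $X_i=\chi(U_i)-\E\chi(U_i)$, with $b=2(m+1)^{k/2}$. By a union bound, with probability at least $1-e^{-x}/2$, all grid points satisfy
\[
\big|n(F_n(t)-F(t))-\<\theta_t,G\>\big|\le C_k(\log n)^k(\log n+x).
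\]
A Gaussian process $B$ with the required covariance satisfies $\E(B(s)-B(t))^2\le k|s-t|_\infty$, so it has a continuous version. Its values on the grid have the law of $(n^{-1/2}\<\theta_t,G\>)_t$. We draw $B$ from its conditional law given these values. Dudley's entropy bound and Gaussian concentration give, with probability at least $1-e^{-x}/2$,
\[
\sqrt n\sup_{|s-t|_\infty\le2^{-m}}|B(s)-B(t)|\le C_k\big(\sqrt{\log n}+\sqrt x\big).
\]
Finally, let $t^-\le t\le t^+$ be the extreme corners of a grid cell containing $t$. By monotonicity,
\[
n(F_n-F)(t^-)-k\le n(F_n-F)(t)\le n(F_n-F)(t^+)+k .
\]
The last three displays prove the theorem.\qed

\subsection{Proof of Theorem \ref{sel}}
We may assume that $S\ne\{0\}$. Apply Theorem \ref{gen} to $X_i=\xi_i\Pi_Se_i$, for which $b=4c\Lambda$, $\Sigma=\sigma^2\Pi_S$ and $L=1$. We obtain $\Pi_S\xi=\sigma\Pi_Sg+W$, where $g$ is standard Gaussian and $W=X-G$ satisfies \eqref{psi}.

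The unit sphere of a subspace $S'\subset S$ has a $1/2$-net with at most $5^{\dim S'}$ points. Hence, for a numerical constant $C_0$,
\[
\P\big[|\Pi_{S'}W|>C_0c\Lambda(\dim S'+x)\big]\le e^{-x}\qquad(x\ge0).
\]
Put $a_m=\sigma q_m+C_0c\Lambda(D_m+\Delta_m)$. Fix $m\in\M$ and let
\[
U=\max_{m'\in\M}\big(|\Pi_{S_m+S_{m'}}\xi|-a_{m'}\big)_+ .
\]
The maximum in the definition of a Gaussian calibration is a $1$-Lipschitz function of $g$. Its positive part therefore has $L^2$ norm at most $q_m+1$. Combining this with a union bound for $W$, with weights $e^{-\Delta_{m'}}$, we get
\[
\|U\|_2\le\sigma(q_m+1)+C_0c\Lambda(D_m+\sqrt2).
\]
Thus $\E U^2\le C(\pen(m)+\sigma^2+c^2\Lambda^2)$. By the definition of $\hat m$,
\[
|f-\hat f_{\hat m}|^2\le|f-\hat f_m|^2+2|\hat f_{\hat m}-\hat f_m|(a_{\hat m}+U)+\pen(m)-\pen(\hat m).
\]
By Young's inequality,
\begin{align*}
2|\hat f_{\hat m}-\hat f_m|(a_{\hat m}+U)
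&\le K^{-1/2}|\hat f_{\hat m}-\hat f_m|^2+K^{1/2}(a_{\hat m}+U)^2\\
&\le K^{-1/4}|f-\hat f_{\hat m}|^2+Ka_{\hat m}^2+C(K)\big(|f-\hat f_m|^2+U^2\big).
\end{align*}
Since $Ka_{\hat m}^2\le\pen(\hat m)$ and $K^{-1/4}<1$, the result follows by rearranging and taking expectations.\qed

\begin{thebibliography}{99}
\bibitem{Ban} Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms} 12, 351--360.
\bibitem{Bar} Baraud, Y. (2009). A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. arXiv:0909.1863.
\bibitem{Bark} Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Austral. J. Phys.} 18, 119--133.
\bibitem{BM} Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.
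\bibitem{Bon} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.
\bibitem{CK} Carlen, E. and Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19, 354--368.
\bibitem{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem{DGLN} Dadush, D., Garg, S., Lovett, S. and Nikolov, A. (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. \emph{Theory Comput.} 15.
\bibitem{Dir} Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, no.\ 53.
\bibitem{EMZ} Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.
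\bibitem{Fol} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 69. Springer.
\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\bibitem{LNP} Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 256--306.
\bibitem{LM} Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem{LZ} Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
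\bibitem{Mas} Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. \emph{Ann. Probab.} 17, 266--291.
\bibitem{MNT} Matou\v sek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} 2020, 751--780.
\bibitem{Pin} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem{Pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer.
\bibitem{Rio94} Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98, 21--45.
\bibitem{Rio96} Rio, E. (1996). Vitesses de convergence dans le principe d'invariance faible pour la fonction de r\'epartition empirique multivari\'ee. \emph{C. R. Acad. Sci. Paris S\'er. I} 322, 169--172.
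\bibitem{Rio09} Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 802--817.
\bibitem{Sha} Sharma, S. (2023). Dimension-free comparison estimates for suprema of some canonical processes. arXiv:2312.14308.
\bibitem{Ste} Stein, E. M. (1956). Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.} 83, 482--492.
\bibitem{Tus} Tusn\'ady, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. \emph{Period. Math. Hungar.} 8, 53--55.
\bibitem{Zai} Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.
\bibitem{Zhai} Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
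\end{thebibliography}
\end{document}
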